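# The Regret–Transfer Frontier of Multi-Fidelity Bayesian Optimization With Smooth, Fully Supported Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer facing a sequence of related tasks can spend queries on learning the kernel parameters that the tasks share. One may hope that a good acquisition function collects this knowledge cheaply, from queries that are nearly optimal for the current task. We show that this brings no polynomial gain for noisy Gaussian process priors on a cube that have an infinitely differentiable kernel and full support in every space $C^L$. Let $J_S$ be the largest Fisher information about a kernel parameter that $S$ non-adaptive queries can provide. For $T^{1/2+\epsilon}\le R\le T$, the largest information available to an adaptive policy with $T$ queries and expected cumulative regret at most $R$ is $\max_{R\le S\le T}(R/S)J_S$, up to a factor $T^{o(1)}$ and an additive constant. The upper bound holds for every $R\ge1$. A randomized two-phase protocol attains it in the stated range without knowing the kernel. For deep Gaussian kernels whose feature map is a smooth embedding, we evaluate the frontier and show that it equals $R^\alpha T^{o(1)}$ in examples with every $\alpha\in[0,1]$. A two-fidelity example shows that full support cannot be dropped.

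**Index Terms:** Bayesian optimization, multi-fidelity simulation, knowledge transfer, Fisher information, lower bounds.

## I. Introduction

### A. Context and Scope

In many design problems, costly black-box objectives arrive one after another and have a common statistical structure. Zhang, Park and Simeone [1] model them as independent draws from a Gaussian process (GP) with an unknown kernel parameter $\theta$. Their acquisition function, multi-fidelity transferable max-value entropy search (MFT-MES), rewards information about $\theta$ as well as progress on the current task.

The analysis in [1] concerns a simplified *two-phase* protocol, which devotes $(1-c)T$ of the $T$ queries in each task to learning $\theta$. On task $n$, the regret bound contains a transfer term proportional to

$$\frac{1}{(n-1)\,((1-c)T)^{\alpha}}. \tag{1}$$

The exponent $\alpha>0$ comes from an assumed growth rate of the Fisher information. The regret of the $(1-c)T$ learning queries is not counted, and the two-phase protocol is presented as generally less efficient than an integrated rule.

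This suggests room for improvement. On a continuous domain, an optimizer can place almost all of its queries near the maximizer at very little regret. If those queries were informative about $\theta$, an integrated rule could achieve (1) at a much lower price than a separate learning phase. This paper determines how large such a gain can be.

### B. Related Work

The conflict between *regret and inference* has been studied for bandits with a fixed reward function. Simchi-Levi and Wang [2] find the trade-off for two arms with a constant gap, and Xu, Zhang and Murphy [3] show that a later task can require extra exploration in an earlier one. Closest to this paper, Ma, Cai and Wei [4] price information in units of regret for linear functionals of the reward, using perturbations that vanish at the optimum. In our problem the reward is random and the target is its covariance. A change of $\theta$ moves the reward at the optimum too, and every policy has a continuum of almost free queries.

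For *kernel estimation*, Qaqish, Banerjee and Li [5] obtain sharp logarithmic rates for the variance and lengthscale of the Gaussian kernel under non-adaptive designs. We borrow their truncation of Taylor expansions in Appendix C. Wang [6] studies the information about covariance scale collected by GP-UCB with a Matérn kernel. Neither work optimizes information under a regret constraint.

The *localization of low-regret queries* is used in [7], [8] to prove regret upper bounds. Our Lemma 2 counts lattice points face by face, as in [8], but needs a failure probability smaller than a high power of $T$. We obtain this through interpolation, following an idea used for critical points of Gaussian fields in [9].

### C. Main Contributions

- For smooth, fully supported priors, we bound the information collected by every adaptive multi-fidelity policy in terms of its regret. A two-phase protocol matches the bound up to $T^{o(1)}$ for regret budgets $R\ge T^{1/2+\epsilon}$ (Theorem 1). Without full support, the bound can fail by a polynomial factor (Proposition 1).
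- For deep Gaussian kernels with a smooth embedding as feature map, we evaluate the frontier (Theorem 2). Every exponent $\alpha\in[0,1]$ occurs, and no larger one does. For the network used in [1], at almost every choice of weights, the Fisher information condition behind (1) fails for all $\alpha>0$ (Corollary 1).
- Under the same assumptions, we bound the estimation error after any number of tasks (Corollary 2). For a periodic kernel, we derive a lower bound on the excess regret of a new two-query task, which is tight up to $T^{o(1)}$ for $R\ge\sqrt T$ as the number of tasks grows (Corollary 3).

### D. Organization

Sec. II defines the problem. Sec. III presents the frontier, Sec. IV evaluates it for deep kernels, and Sec. V treats sequences of tasks. Sec. VI concludes. All proofs are in the Appendix.

## II. Problem Definition and Preliminaries

### A. Multi-Fidelity Black-Box Optimization

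A query $z=(x,m)$ consists of an input $x\in\mathcal X=[0,1]^d$ and a fidelity $m\in\{1,\dots,M\}$. Let $\mathcal Z$ be the set of queries. A task is a draw $f\sim\mathcal{GP}(0,k_\theta)$ on $\mathcal Z$, with objective $f(\cdot,M)$ and optimal value $f^*=\max_x f(x,M)$. Query $z_t$ returns $y_t=f(z_t)+\varepsilon_t$, where the noise is independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is known.

The parameter $\theta$ lies in a compact interval $\Theta$, and a dot denotes $\partial_\theta$. A vector parameter is treated by restricting it to a line. A *policy* $\pi$ makes at most $T$ queries and may adapt, randomize and stop early. Its regret is

$$\mathrm{Reg}_\theta(\pi)=\mathbb E_\theta\sum_t\big(f^*-f(x_t,M)\big).$$

A query is thus scored by the true objective at its input, whichever fidelity is used, as in [1].

### B. Transferable Information

For a design $Z=(z_1,z_2,\dots)$, let $K_Z$ be its kernel matrix and $\Sigma_Z=K_Z+\sigma^2I$. The policy contributes only $\theta$-free factors to the likelihood. Hence the score and the Fisher information of the full record are

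$$U=\tfrac12\big(y^{\top}\Sigma_Z^{-1}\dot K_Z\Sigma_Z^{-1}y-\operatorname{tr}(\Sigma_Z^{-1}\dot K_Z)\big),\qquad I_\theta(\pi)=\mathbb E_\theta U^2, \tag{2}$$

where $Z$ is the realized design. For a fixed design, the information is

$$J(Z)=\tfrac12\|\Sigma_Z^{-1/2}\dot K_Z\Sigma_Z^{-1/2}\|_F^2 .$$

Let $J_S$ be the supremum of $J(Z)$ over designs with at most $S$ queries. For integers $1\le R\le T$, define

$$\Phi_\theta(R,T)=\max_{R\le S\le T}\frac RS\,(1+J_S). \tag{3}$$

Apart from the added 1, this is the information obtained by running the best $S$-query experiment with probability $R/S$.

## III. Theoretical Analysis

### A. A Randomized Two-Phase Protocol

Appendix A specifies a coarse grid $\Gamma\subset\mathcal Z$ whose size $N$ is at most a small power of $T$. Let $G_s$ be the design that queries every grid point $s$ times. Given a regret budget $R$, the protocol works as follows.

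1. Draw $j$ uniformly from $\{0,\dots,\lfloor\log_2(T/R)\rfloor\}$. With probability $2^{-j}$, query $G_{\lfloor 2^jR/N\rfloor}$.
2. Spend the remaining queries at fidelity $M$, running a linear bandit algorithm whose features are the Lagrange polynomials of $\Gamma$.

Neither phase uses the kernel family or the value of $\theta$.

### B. Technical Assumptions

Let $\mathcal H_\theta$ be the reproducing kernel Hilbert space of $k_\theta$.

**Assumption 1 (Smoothness and full support).** *The kernel $k_\theta((x,m),(x',m'))$ is infinitely differentiable in $(\theta,x,x')$. For every $\theta\in\Theta$ and every integer $L$, the space $\mathcal H_\theta$ is dense in $C^L(\mathcal Z)$.*

The density condition says that the prior has full support in $C^L(\mathcal Z)$. In particular, no exact linear relation holds between different inputs or fidelities.

### C. The Frontier

**Theorem 1 (Regret–transfer frontier).** *Under Assumption 1, for every $\eta>0$ there is a constant $C$ such that the following hold for all $\theta\in\Theta$ and all integers $1\le R\le T$.*

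*(a) Every policy satisfies*

$$I_\theta(\pi)\le C\,T^{\eta}\,\Phi_\theta(R,T)\Big(1+\frac{\mathrm{Reg}_\theta(\pi)}{R}\Big).$$

*(b) The protocol of Sec. III-A, with a grid depending only on $(\eta,d,M,T)$, makes exactly $T$ queries and satisfies*

$$\mathrm{Reg}_\theta(\pi)\le C\,(R+T^{1/2+\eta}),\qquad 1+I_\theta(\pi)\ge \frac{\Phi_\theta(R,T)}{C\,T^{\eta}}.$$

Since $\Phi_\theta(R',T)\ge (R'/R)\Phi_\theta(R,T)$ for $R'\le R$, the two parts give, for any fixed $\epsilon>0$,

$$\sup_{\mathrm{Reg}_\theta(\pi)\le R}\big(1+I_\theta(\pi)\big)=T^{o(1)}\,\Phi_\theta(R,T),\qquad T^{1/2+\epsilon}\le R\le T. \tag{4}$$

In this range, no acquisition function improves polynomially on two separate phases. This includes MFT-MES with any weight. The reason is that nearly optimal inputs lie in a few small balls, and on those balls the prior can absorb any smooth perturbation at little cost.

A cost budget $\Lambda$, with costs $0<\lambda^{(1)}\le\dots\le\lambda^{(M)}$ per query, is covered by taking $T=\lfloor\Lambda/\lambda^{(1)}\rfloor$ in (a) and $T=\lfloor\Lambda/\lambda^{(M)}\rfloor$ in (b). By Lemma 4, this changes (3) only by a factor $T^{o(1)}$.

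If the fidelities are exactly related, transfer can be free.

**Proposition 1 (Full support cannot be dropped).** *Let $g\sim\mathcal{GP}(0,e^{-(x-x')^2})$ on $[0,1]$, and set $f(x,2)=g(x)$ and $f(x,1)=\theta g(x)$ with $\theta\in[1/2,1]$. Then $\Phi_\theta(R,T)\le CR$. Yet for every $\eta>0$ and all large even $T$, some policy has regret at most $CT^{1/2+\eta}$ and information at least $T/C$, for every $\theta$.*

## IV. The Frontier for Deep Kernels

### A. Evaluating the Frontier

Consider the deep kernel

$$k_\theta(z,z')=\exp\big(-|\Psi_\theta(z)-\Psi_\theta(z')|^2\big),\qquad \Psi_\theta:\mathcal Z\to\mathbb R^p. \tag{5}$$

The model of [1] has $\Psi_\theta(x,m)=(\psi_\theta(x),\sqrt\gamma\,m)$, where $\psi_\theta$ is a neural network and $\gamma>0$. We call $\Psi$ a *smooth embedding* if it is infinitely differentiable in $(\theta,x)$ and each $\Psi_\theta$ is injective with an injective differential in $x$.

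Let $v$ be the orthogonal projection of $\dot\Psi_\theta$ onto the directions of the affine hull of $\Psi_\theta(\mathcal Z)$. The following quantity measures how hard it is to approximate $v$ by functions in $\mathcal H_\theta$:

$$V_S=\inf_{h\in\mathcal H_\theta^{\,p}}\big\{\|h\|_{\mathcal H}^2+S\,\|v-h\|_\infty^2\big\}.$$

**Theorem 2 (Deep kernels).** *If $\Psi$ is a smooth embedding, then (5) satisfies Assumption 1, and $J_S\le CS$ uniformly in $\theta$. For every $\theta$ and $\eta>0$, there is a constant $C$ such that, for all $S\ge1$,*

$$C^{-1}S^{-\eta}(1+V_S)\le 1+J_S\le CS^{\eta}(1+V_S).$$

*This constant is locally uniform in $\theta$ wherever the affine hull is $\mathbb R^p$.*

Because $(1+V_S)/S$ is nonincreasing, $\Phi_\theta(R,T)=T^{o(1)}(1+V_R)$. For deep kernels, regret $R$ therefore buys the information of $R$ freely chosen queries, up to $T^{o(1)}$. The other $T-R$ queries add nothing at the polynomial scale.

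### B. The Possible Exponents

**Corollary 1 (Exponents).** *For a smooth embedding, $\Phi_\theta(R,T)=R^{\alpha}T^{o(1)}$ in each of the following cases.*

1. *$\alpha=0$, if $\dot\Psi_\theta$ is a polynomial function of $\Psi_\theta$.*
2. *Any $\alpha\in(0,1)$, for $\Psi_\theta(x)=x+\theta\sum_{k\ge0}x^k(k!)^{-(1-\alpha)/2}$ at $\theta=0$.*
3. *$\alpha=1$, for $\Psi_\theta(x)=\tanh(\theta x)$ at $\theta=1$.*
4. *$\alpha=1$, for $\Psi_\theta(x)=(\cos\theta x,\sin\theta x)$, uniformly over $\theta\in[3.5,5.5]$.*

*In cases 2–4, $d=M=1$.*

When $\alpha>0$, planning for future tasks has a polynomial benefit and a polynomial price. Any policy with regret $T^{1/2+o(1)}$ collects at most $T^{\alpha/2+o(1)}$ information, whereas linear regret buys $T^{\alpha-o(1)}$.

Reference [1] justifies (1) by the condition $\operatorname{Tr}(F^{-1})=O(((1-c)T)^{-\alpha})$ on the per-task Fisher matrix $F$. Theorems 1 and 2 rule out $\alpha>1$ for every smooth embedding.

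The three-layer, width-64 tanh network of [1] is a smooth embedding whenever $d\le64$ and its weight matrices have full rank, which holds almost surely under its Gaussian prior. Take the parameter to be the $j$th output bias. The only nonzero coordinate of $\dot\Psi$ is then $1-\Psi_j^2$, or $1$ if the last layer is linear. By case 1, the corresponding diagonal entry $F_{jj}$ is at most $T^{o(1)}$ under every policy. Either $F$ is singular or $\operatorname{Tr}(F^{-1})\ge1/F_{jj}\ge T^{-o(1)}$. For fixed $c$, the condition thus fails for every $\alpha>0$.

## V. Sequences of Tasks

Now let $\theta$ have a continuously differentiable prior density that vanishes at the ends of $\Theta$ and has finite Fisher information. A *learner* solves $n$ tasks, independent given $\theta$, with at most $T$ queries each. It may use all earlier data. We say that it *pays* $R$ if its total expected regret, averaged also over $\theta$, is at most $nR$.

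**Corollary 2 (Estimation).** *Under Assumption 1, for every $\eta>0$, all $n\ge1$ and all integers $1\le R\le T$, any estimator formed by a learner that pays $R$ satisfies*

$$\mathbb E(\hat\theta-\theta)^2\ge\frac{1}{C\,T^{\eta}\,n\,\sup_\theta\Phi_\theta(R,T)}.$$

*For (5) with a smooth embedding, the error is at least $1/(CT^\eta nR)$.*

This has the form of (1), with the length of the learning phase replaced by the regret actually paid.

The loss can also appear as regret on a future task. Take case 4 of Corollary 1, a periodic kernel with unknown frequency, with the prior supported on $[4,5]$. After $n$ tasks, the learner faces a new task with two queries. Let $\mathcal E_n$ be its expected regret on this task minus that of the optimal policy that knows $\theta$.

**Corollary 3 (Past regret against future regret).** *In this example, for every $\eta>0$, all $n\ge1$ and all integers $1\le R\le T$, a learner that pays $R$ has*

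$$\mathcal E_n\ge \frac{1}{C\,T^{\eta}\,nR}.$$

*If $R\ge\sqrt T$ and $T$ is large enough, a two-phase learner pays at most $C(R+T^{1/2+\eta})$ and achieves $\limsup_{n\to\infty}n\mathcal E_n\le CT^\eta/R$.*

## VI. Conclusion

For smooth, fully supported GP priors and regret budgets $R\ge T^{1/2+\epsilon}$, we have determined the trade-off between regret and transferable Fisher information up to a factor $T^{o(1)}$. Separate learning and optimization phases attain it, so integrated acquisition rules can gain only subpolynomial factors.

Those factors may still be large at practical budgets, and our results do not contradict the empirical gains reported in [1]. Kernels of finite smoothness are not covered. It also remains open to extend Corollary 3 to long future tasks, and to determine whether MFT-MES itself reaches the frontier.

## Appendix

### A. Proof of Theorem 1

Fix $\eta\in(0,1)$ and drop the subscript $\theta$. Constants $C$ may depend on $\eta$ and the model, but not on $\theta,R,T$ or the policy. We write $A\lesssim B$ if $A\le CT^{c\eta}B$ for a numerical constant $c$. Replacing $\eta$ by $\eta/c$ at the end gives the stated bounds. We assume that $T$ is large, since bounded $T$ is absorbed into $C$. Distances and balls in $\mathcal X$ use the maximum norm.

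Smoothness of the kernel, Sobolev embedding and Gaussian concentration [10] give, for every $L$,

$$\|h\|_{C^L}\le C\|h\|_{\mathcal H},\qquad \mathbb P(\|f\|_{C^L}>t)\le Ce^{-t^2/C}. \tag{6}$$

For a function $u$ on $\mathcal Z$, let $u_Z$ be its vector of values on $Z$. The ridge regression identity reads

$$\|u\|_Z^2:=u_Z^\top\Sigma_Z^{-1}u_Z=\min_{h\in\mathcal H}\big\{\|h\|_{\mathcal H}^2+\sigma^{-2}|u_Z-h_Z|^2\big\}. \tag{7}$$

#### 1) Interpolation near a few points

**Lemma 1.** *Fix integers $q,l\ge1$ and put $L=dql$. For any $x_1,\dots,x_q\in\mathcal X$ and any smooth $e$ on $\mathcal Z$, there is $g\in\mathcal H$ with*

$$\|g\|_{\mathcal H}\le C\|e\|_{C^L},\qquad |(e-g)(x,m)|\le C\|e\|_{C^L}\min_j|x-x_j|_\infty^{\,l}.$$

*The constant does not depend on the points.*

*Proof.* Let $P_i$ be Hermite interpolation in coordinate $i$ at the nodes $x_{1,i},\dots,x_{q,i}$, each repeated $l$ times. Applied at each fidelity, $P=P_1\cdots P_d$ projects onto the space $\mathcal P$ of functions that are polynomials of degree less than $ql$ in each coordinate.

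Divided differences are bounded by derivatives, so Newton's formula shows that $P$ is bounded on $C^L$, uniformly in the nodes. Apply Newton's remainder formula to each term of $I-P=\sum_i(I-P_i)P_1\cdots P_{i-1}$. This gives

$$|(u-Pu)(x,m)|\le C\|u\|_{C^L}\max_i\prod_j|x_i-x_{j,i}|^l\le C\|u\|_{C^L}\min_j|x-x_j|_\infty^{\,l}, \tag{8}$$

where $x_i$ denotes the $i$th coordinate of $x$.

By density, there is a linear map $A:\mathcal P\to\mathcal H$ so close to the identity in $C^L$ that $\|PA-I\|\le1/4$ on $\mathcal P$ for all nodes. We may take its values to be finite combinations of functions $k_\theta(\cdot,z)$. The same coefficients give $\|PA-I\|\le 1/2$ for nearby $\theta$, so compactness makes the bounds uniform on $\Theta$.

Put $g=A(PA)^{-1}Pe$. Then $\|g\|_{\mathcal H}\le C\|e\|_{C^L}$ and $P(e-g)=0$. Apply (8) to $e-g$ and use (6). ∎

#### 2) The nearly optimal inputs

**Lemma 2.** *There are an integer $q$ and a number $\kappa>0$, depending only on $(\eta,d)$, with the following property. With probability at least $1-CT^{-8}$, the set*

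$$\mathcal A=\{x:f^*-f(x,M)\le T^{-\eta}\}$$

*is covered by $q$ balls of radius $T^{-\kappa}$.*

*Proof.* Write $f(x)$ for $f(x,M)$. Set

$$q=\lceil20/\eta\rceil+1,\qquad L_0=2dq,\qquad \kappa=\min\Big\{\frac\eta4,\frac1{L_0(d+1)q}\Big\}.$$

Also put $\rho=T^{-\kappa}$, $\delta=1/\lceil T^{\eta/2}\rceil$ and $B=\log T$. By (6), we may restrict to the event $\|f\|_{C^2}\le B$.

Round $x\in\mathcal A$ to a nearest point $x'$ of $\{0,\delta,\dots,1\}^d$. Since $T^{-\eta}\le4\delta^2$, we have $f^*-f(x')\le CB\delta$. Call coordinate $i$ *free* if $x_i'\notin\{0,1\}$. Moving $x$ by $\pm\delta/2$ in a free coordinate stays in $\mathcal X$ and cannot raise $f$ above $f^*$. Taylor's formula therefore gives $|\partial_if(x)|\le CB\delta$, and hence $|\partial_if(x')|\le CB\delta$.

If the cover does not exist, $\mathcal A$ contains $q$ points at mutual distances above $\rho$. Their roundings $x_1',\dots,x_q'$ are $\rho/2$-separated.

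Fix such a lattice tuple, with $\nu$ free coordinates in total. Let $W(f)$ be the Gaussian vector consisting of the $q-1$ differences $f(x_j')-f(x_1')$ and the $\nu$ free partial derivatives. If the tuple arises from $\mathcal A$, every entry of $W(f)$ is at most $CB\delta$ in absolute value.

We next bound the density of $W(f)$. For a unit vector $a$, bump functions of width proportional to $\rho$ give a smooth $e$ with $W(e)=a$ and $\|e\|_{C^{L_0}}\le C\rho^{-L_0}$. Lemma 1 with $l=2$ gives $g\in\mathcal H$ with the same values and gradients at the $q$ points. Thus

$$1=a^\top W(g)\le\|g\|_{\mathcal H}\,\mathrm{Var}(a^\top W(f))^{1/2}\le C\rho^{-L_0}\,\mathrm{Var}(a^\top W(f))^{1/2}.$$

The covariance of $W(f)$ is therefore at least $\rho^{2L_0}I/C$, and its density is at most $C\rho^{-L_0(d+1)q}\le CT$.

The tuple thus arises with probability at most $CT(B\delta)^{q-1+\nu}$. There are at most $C\delta^{-\nu}$ tuples with $\nu$ free coordinates. The union bound gives $CTB^{(d+1)q}\delta^{q-1}\le CT^{-8}$. ∎

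#### 3) Comparison with the grid

With $q,\kappa$ from Lemma 2, set

$$l=\lceil1/(2\kappa)\rceil,\qquad L=dql,\qquad D=\lceil T^{\eta/(2L+1)}\rceil.$$

Let $\Gamma$ be the tensor grid with $D+1$ Chebyshev nodes per coordinate, taken at every fidelity. Its size is $N=M(D+1)^d\le CT^\eta$. Let $\ell_\gamma$, $\gamma\in\Gamma$, be its Lagrange polynomials, and put $\mathcal Ib=\sum_\gamma b_\gamma\ell_\gamma$.

We use three classical facts [11], applied coordinatewise. The Lebesgue constant is at most $C\log^d(2D)\le CD$. Differentiation multiplies the uniform norm of a degree-$D$ polynomial by at most $CD^2$ (Markov). A $C^r$ function has degree-$D$ approximation error at most $C_rD^{-r}\|u\|_{C^r}$ (Jackson). For a sufficiently large fixed $L'$, these give

$$\|\mathcal Ib\|_{C^L}\le CT^\eta|b|,\qquad \|u-\mathcal Iu_\Gamma\|_\infty\le CT^{-2}\|u\|_{C^{L'}}. \tag{9}$$

For a design $Z$ with at most $T$ queries, put $H_Z=[\ell_\gamma(z_t)]_{t,\gamma}$ and $Q_Z=H_Z^\top\Sigma_Z^{-1}H_Z$. Then $b^\top Q_Zb=\|\mathcal Ib\|_Z^2$. Interpolating $\dot k$ in both arguments gives

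$$\dot K_Z=H_Z\dot K_\Gamma H_Z^\top+E,\qquad \|E\|_F\le C/T. \tag{10}$$

For the design $G_s$, the corresponding matrix is $Q_s=(K_\Gamma+\sigma^2I/s)^{-1}$, and

$$J(G_s)=\tfrac12\|B_s\|_F^2,\qquad B_s=Q_s^{1/2}\dot K_\Gamma Q_s^{1/2}.$$

The next lemma shows that clustered queries need not be counted, however many there are.

**Lemma 3.** *Let $Z$ have at most $T$ queries, and let $s\ge1$. Suppose that all but at most $s$ of the queries have inputs in $q$ balls of radius $T^{-\kappa}$ centered in $\mathcal X$. Then $Q_Z\preceq\omega Q_s$, where $\omega=CT^{2\eta}$.*

*Proof.* Given $b$, use (7) for $G_s$ to choose $h$ with

$$b^\top Q_sb=\|h\|_{\mathcal H}^2+s\sigma^{-2}|b-h_\Gamma|^2.$$

Put $e=\mathcal I(b-h_\Gamma)$. Let $g$ be given by Lemma 1 at the centers of the balls. We have

$$\mathcal Ib-(h+g)=(\mathcal Ih_\Gamma-h)+(e-g).$$

By (6) and (9), the first term is uniformly at most $CT^{-2}\|h\|_{\mathcal H}$. The second is at most $C\|e\|_{C^L}$ everywhere, and at most $CT^{-1/2}\|e\|_{C^L}$ on the balls. Using $h+g$ in (7), and then (9), gives

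$$b^\top Q_Zb\le C\|h\|_{\mathcal H}^2+C(s+1)\|e\|_{C^L}^2\le CT^{2\eta}\,b^\top Q_sb.\qquad∎$$

**Lemma 4.** *Let $G_0$ be the empty design. For $1\le S\le T$,*

$$1+J(G_{\lfloor S/N\rfloor})\le1+J_S\lesssim1+J(G_S)\lesssim1+J(G_{\lfloor S/N\rfloor}).$$

*Moreover, $1+J_{S'}\lesssim1+J_S$ for $S\le S'\le\min(2S,T)$.*

*Proof.* We use the fact that $0\preceq Q\preceq\omega Q'$ implies $\operatorname{tr}(KQKQ)\le\omega^2\operatorname{tr}(KQ'KQ')$ for symmetric $K$.

The first inequality holds by definition. Any design with at most $S$ queries satisfies Lemma 3 with $s=S$, and together with (10) this gives the second.

For $s'\ge s\ge1$ we have $Q_{s'}\preceq(s'/s)Q_s$, so $J(G_{s'})\le(s'/s)^2J(G_s)$. This proves the third inequality when $S\ge N$. When $S<N$, use $J(G_S)\le C(NS)^2\le CN^4$. The last claim follows from the same scaling inequality. ∎

#### 4) Proof of part (a)

Let $Z$ be the realized design, and put $w=H_Z^\top\Sigma_Z^{-1}y$. By (2) and (10),

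$$2U=w^\top\dot K_\Gamma w-\operatorname{tr}(\dot K_\Gamma Q_Z)+r,\qquad |r|\le C(1+|y|^2/T). \tag{11}$$

Since $|y|^2\le2T\|f\|_\infty^2+2\sum_{t\le T}\varepsilon_t^2$, all moments of $|y|^2/T$ are bounded. In particular, $\mathbb Er^2\le C$. Also, (2) gives $|U|\le CT(|y|^2+T)$, so $\mathbb EU^4\le CT^8$.

Let $\Sigma_Z=\mathsf L\mathsf L^\top$ be the Cholesky factorization. For a fixed vector $b$,

$$b^\top w=\sum_t(\mathsf L^{-1}y)_t\,(\mathsf L^{-1}H_Zb)_t.$$

The first factor is the standardized prediction error, which is $\mathcal N(0,1)$ given the past and $z_t$. The second factor is determined by $z_1,\dots,z_t$, and its squares sum to $b^\top Q_Zb$. Thus $\exp(\lambda b^\top w-\lambda^2b^\top Q_Zb/2)$ has mean one for every $\lambda$, and

$$\mathbb P\big(|b^\top w|>\sqrt\omega\log T,\ \ b^\top Q_Zb\le\omega\big)\le2e^{-(\log T)^2/2}.$$

Take a union bound over the columns $b$ of $Q_s^{-1/2}$ and over $s=1,\dots,T$. Outside an event of probability $CT^{-8}$, for all such $s$,

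$$Q_Z\preceq\omega Q_s\quad\Longrightarrow\quad|Q_s^{-1/2}w|^2\le N\omega\log^2T. \tag{12}$$

Now let $s$ be the number of queries with input outside $\mathcal A$, or $1$ if there are none. Each such query has regret above $T^{-\eta}$, so $\mathbb Es\le1+T^\eta\mathrm{Reg}(\pi)$.

On the event of Lemma 2, Lemma 3 gives $Q_Z\preceq\omega Q_s$. If (12) also holds, then

$$|w^\top\dot K_\Gamma w|+|\operatorname{tr}(\dot K_\Gamma Q_Z)|\le\|B_s\|_{\rm op}\,N\omega\,(\log^2T+1)\lesssim J(G_s)^{1/2}.$$

The exceptional events contribute at most $(CT^8\cdot CT^{-8})^{1/2}\le C$ to $\mathbb EU^2$, by Cauchy–Schwarz. Hence (11) and Lemma 4 give

$$I(\pi)\lesssim\mathbb E(1+J_s).$$

Finally, (3) and the monotonicity of $J_S$ imply $1+J_s\le\Phi(R,T)(1+s/R)$ for every $s\le T$. Taking expectations proves (a).

#### 5) Proof of part (b)

Put $S_j=2^jR$. Discarding the second phase cannot increase Fisher information, so for every admissible $j$,

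$$I(\pi)\ge\frac{2^{-j}}{1+\log_2T}\,J(G_{\lfloor S_j/N\rfloor}).$$

For $S\in[R,T]$, choose $j$ with $S_j\le S<2S_j$. Lemma 4 gives $(R/S)(1+J_S)\lesssim1+I(\pi)$, which is the information bound.

The first phase uses at most $R$ queries in expectation. They are chosen independently of $f$, so their regret is at most $CR$.

For the second phase, we use the following result [12, Ch. 19]. In a linear bandit with actions and parameter in the unit ball of $\mathbb R^N$, and with $\sigma$-sub-Gaussian noise, LinUCB has expected regret at most $C_\sigma N\sqrt T\log(2T)$.

Take the actions $(\ell_\gamma(x,M))_\gamma$ and the parameter $f_\Gamma$. On the event $\|f\|_{C^{L'}}\le\log T$, both have norm at most $N\log T$. After rescaling, LinUCB has regret $\lesssim\sqrt T$ on the linear model $\mathcal If_\Gamma$.

By (9), this model differs from $f$ by at most $CT^{-2}\log T$. Given $f$, Pinsker's inequality shows that the two laws of the record are within total variation $CT^{-3/2}\log T$. The regrets in the two models therefore differ by at most $C$. By (6), the complementary event also contributes at most $C$. This proves (b). ∎

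### B. Proof of Proposition 1

Revealing $g$ can only increase the information about $\theta$. Hence $J(Z)\le\sigma^{-2}\sum_t\mathbb Eg(x_t)^2$, which gives $J_S\le CS$ and $\Phi\le CR$.

Run the second phase of the protocol for $T/2$ rounds at fidelity 2, and repeat each chosen input at fidelity 1. The regret analysis of that phase used only smoothness, so the regret is at most $CT^{1/2+\eta}$. We may assume $\eta<1/2$.

Fix $\theta_0$. Let $Y=\sum_t(y_t^{(1)}-\theta_0y_t^{(2)})$, where superscripts denote fidelities. Then

$$\mathbb E_\theta Y=(\theta-\theta_0)\,\mathbb E\sum_tg(x_t),\qquad \mathrm{Var}_{\theta_0}Y\le\sigma^2T.$$

The quantity $\mathbb E\sum_tg(x_t)$ does not depend on $\theta$. It equals $(T/2)\,\mathbb E\max g-o(T)$, and $\mathbb E\max g>0$. The Cramér–Rao inequality gives $I_{\theta_0}(\pi)\ge T/C$. ∎

### C. Proof of Theorem 2

Write $f=g\circ\Psi_\theta$, where $g$ has kernel $e^{-|u-u'|^2}$. Revealing $g$ gives $J(Z)\le2\sigma^{-2}\sum_t|\dot\Psi_\theta(z_t)|^2$, and so $J_S\le CS$.

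Fix $\theta$. Replace $\mathbb R^p$ by the affine hull of the features, with Euclidean coordinates $u=\Psi_\theta(z)$, and let $p$ denote its dimension. For multi-indices $a$, put

$$e_a(u)=2^{|a|/2}(a!)^{-1/2}u^ae^{-|u|^2}.$$

Then $k=\sum_ae_a(u)e_a(u')$. The space $\mathcal H$ consists of the sums $\sum_ac_ae_a$, with norm equal to the least possible $\ell^2$ norm of $c$.

In particular, $\mathcal H$ contains $e^{-|u|^2}$ times every polynomial. Since $\Psi_\theta$ is an embedding, every smooth function on $\mathcal Z$ extends to a smooth function of $u$. Polynomials are dense in $C^L$ on a ball, so Assumption 1 follows.

#### 1) Multipliers

For a power series $w=\sum_aw_au^a$ and $b\ge2$, define

$$\|w\|_{(b)}=\sum_a|w_a|\sqrt{a!}\;b^{-|a|}.$$

The inequality $(a+a')!\le2^{|a|+|a'|}a!\,a'!$ gives $\|ww'\|_{(2b)}\le\|w\|_{(b)}\|w'\|_{(b)}$. Polynomials, exponentials of linear functions and $e^{\pm|u|^2}$ have finite $(2)$-norm. It follows that

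$$\Big\|\sum_ac_ae_a\Big\|_{(4)}\le C\|c\|_{\ell^2},\qquad \sum_a\|\partial_je_a\|_{(4)}\le C\sum_a(1+|a|)2^{-|a|/2}<\infty. \tag{13}$$

On the bounded feature set, we also have $\|w\|_\infty\le C\|w\|_{(b)}$.

**Lemma 5.** *Fix $b\ge2$ and $\eta>0$, and let $\|w\|_{(b)}\le1$. There is $h\in\mathcal H$ with $\|h\|_{\mathcal H}\le CS^\eta$ and $\|w-h\|_\infty\le C/S$. Moreover, for every function $\varphi$ and every design with at most $S$ queries,*

$$\|w\|_Z\le CS^\eta,\qquad \|w\varphi\|_Z\le CS^\eta\|\varphi\|_Z.$$

*Proof.* The series $e^{|u|^2}w$ has bounded $(2b)$-norm. Truncate it at degree $r=\lfloor\eta\log S/\log(2b)\rfloor$ and multiply by $e^{-|u|^2}$ to obtain $h$. Then $\|h\|_{\mathcal H}\le C(2b)^r\le CS^\eta$. Since $a!\ge|a|!\,p^{-|a|}$, the uniform error is at most $C\sup_{k>r}C^k/\sqrt{k!}\le C/S$. The bound on $\|w\|_Z$ follows from (7).

For the last claim, let $h_0$ attain (7) for $\varphi$. By (13), $\|wh_0\|_{(4b)}\le C\|\varphi\|_Z$. The bound just proved, with $4b$ in place of $b$, gives $\|wh_0\|_Z\le CS^\eta\|\varphi\|_Z$. Finally,

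$$\|w(\varphi-h_0)\|_Z\le\sigma^{-1}\|w\|_\infty|(\varphi-h_0)_Z|\le C\|\varphi\|_Z.\qquad∎$$

#### 2) Upper bound

Differentiating (5) gives

$$\dot k(z,z')=-2\langle u-u',v(z)-v(z')\rangle\,k(z,z')=A(z,z')+A(z',z), \tag{14}$$

where $A(z,z')=\sum_{j,a}v_j(z)\,\partial_je_a(u)\,e_a(u')$. We have $\|e_a\|_Z\le1$ by (7). The triangle inequality for the Frobenius norm, Lemma 5 and (13) then give

$$\sqrt{J(Z)}\le C\sum_{j,a}\|v_j\,\partial_je_a\|_Z\le CS^\eta\sum_j\|v_j\|_Z\le CS^\eta\sqrt{V_S}.$$

#### 3) Lower bound

Choose $z_0,\dots,z_p$ with affinely independent features $u_0,\dots,u_p$. Take the grid of Appendix A with $T=S$. Let $Z$ consist of these $p+1$ queries together with $G_s$, where $s=\lfloor S/(2N)\rfloor$. For large $S$, this design has at most $S$ queries.

Each $z_i$ belongs to $Z$, and the diagonal entries of $\Sigma_Z$ equal $1+\sigma^2$. Therefore

$$\|\dot k(\cdot,z_i)\|_Z^2\le2(1+\sigma^2)J(Z).$$

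Multiply by $e^{|u-u_i|^2}$ and apply Lemma 5. By (14), the functions $\varphi_i=\langle u-u_i,v-v(z_i)\rangle$ satisfy $\|\varphi_i\|_Z^2\lesssim J(Z)$.

Now $\varphi_0-\varphi_i$ equals $\langle u_i-u_0,v\rangle$ plus an affine function of $u$, whose norm is controlled by Lemma 5. The vectors $u_i-u_0$ form a basis, so

$$\sum_j\|v_j\|_Z^2\lesssim1+J(Z).$$

Let $h_j$ attain (7) for $v_j$ on $Z$. Then $\|h_j\|_{\mathcal H}^2+s\sigma^{-2}|(v_j-h_j)_\Gamma|^2\le\|v_j\|_Z^2$. By (6) and (9),

$$\|v_j-h_j\|_\infty\le CS^\eta|(v_j-h_j)_\Gamma|+CS^{-2}(1+\|h_j\|_{\mathcal H}).$$

Since $S\le4Ns$, we conclude that $V_S\lesssim1+J_S$. When the original affine hull is the whole feature space, the same $z_i$ work for nearby $\theta$. This gives local uniformity. ∎

### D. Proof of Corollary 1

It suffices to show $1+V_S=S^{\alpha+o(1)}$. Case 1 follows from Lemma 5. For the other cases, let $k$ be the least integer with $k!\ge S$. Then $k!=S^{1+o(1)}$, and $C^k=S^{o(1)}$ for every constant $C$.

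*Upper bounds.* In cases 3 and 4, take $h=0$. In case 2, the degree-$k$ Taylor polynomial of $v$ has $(2)$-norm at most $2(k!)^{\alpha/2}$, and its error is at most $C(k!)^{-(1-\alpha)/2}$. Lemma 5 gives $V_S\le S^{\alpha+o(1)}$.

*Lower bounds in cases 2 and 3.* View $v$ as a function of $u$. On a fixed interval, $v^{(k)}$ has constant sign and absolute value at least $\mu_k=(k!)^{(1+\alpha)/2}/k^2$. In case 2, this holds on $[0,1]$. In case 3, it holds on $[1/2,3/4]$ for $k\ge2$, because

$$v=(1-u^2)\operatorname{artanh}u=u-\sum_{j\ge1}\frac{2u^{2j+1}}{4j^2-1}.$$

The reproducing property gives $|h^{(k)}|\le\sqrt{(2k)!/k!}\,\|h\|_{\mathcal H}\le2^k\sqrt{k!}\,\|h\|_{\mathcal H}$. So either $\|h\|_{\mathcal H}\ge C^{-k}(k!)^{\alpha/2}$, or $|(v-h)^{(k)}|\ge\mu_k/2$ throughout the interval.

In the latter event, the $k$th finite difference over $k+1$ equally spaced points gives $\|v-h\|_\infty\ge C^{-k}\mu_k/k!$. Hence

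$$V_S\ge C^{-k}\min\{(k!)^\alpha,\ S(k!)^{\alpha-1}\}=S^{\alpha-o(1)}.$$

*Lower bound in case 4.* Put $t=\theta x\in[0,\theta]$. Then $\theta\langle v,(-u_2,u_1)\rangle=t$. Given $h\in\mathcal H^2$, truncate its series below degree $k$. This yields a trigonometric polynomial $P$ of degree at most $k$ with

$$\|t-P\|_\infty\le C\|v-h\|_\infty+C^k\|h\|_{\mathcal H}/\sqrt{k!}.$$

Let $\tau$ be the shift by $1/k$, and consider

$$(\tau-1)\prod_{j=1}^k\big(\tau+\tau^{-1}-2\cos(j/k)\big).$$

This operator annihilates $P$, and its coefficients have absolute sum at most $2\cdot4^k$. It involves points spanning an interval of length at most $3<\theta$. It maps $t$ to the constant

$$\frac1k\prod_{j=1}^k\big(2-2\cos(j/k)\big)\ge\frac{2^{-k}}k\Big(\frac{k!}{k^k}\Big)^2\ge C^{-k}.$$

Thus $\|t-P\|_\infty\ge C^{-k}$, and $V_S\ge C^{-k}\min\{S,k!\}=S^{1-o(1)}$ uniformly in $\theta$. ∎

### E. Proofs of Corollaries 2 and 3

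*Corollary 2.* Given the earlier data, the learner acts on each task as a single-task policy. The task scores have conditional mean zero, so their variances add. Since Theorem 1(a) is affine in the regret, the total information, averaged over the prior, is at most $2CnT^\eta\sup_\theta\Phi_\theta(R,T)$.

The van Trees inequality [13] states that the Bayes mean squared error is at least the reciprocal of this averaged information plus the Fisher information of the prior. The prior term is absorbed into $C$, because $\Phi_\theta\ge1$. For deep kernels, $J_S\le CS$ gives $\Phi_\theta\le CR$. ∎

*Corollary 3.* Let $x_1,x_2$ be the queries on the new task and $\Delta=|x_1-x_2|$. Their correlation is $k=\exp(-2+2\cos\theta\Delta)$. The first observation $y_1\sim\mathcal N(0,1+\sigma^2)$ is independent of $\theta$, of $x_1$ and of the earlier data. Moreover,

$$\mathbb Ef(x_1)=0,\qquad \mathbb Ef(x_2)=\mathbb E[ky_1]/(1+\sigma^2).$$

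A policy that knows $\theta$ is therefore optimal if it takes $x_1=0$, and then $x_2=0$ for $y_1>0$ and $x_2=\pi/\theta$ otherwise. Writing $y_1^\pm$ for the positive and negative parts,

$$(1+\sigma^2)\,\mathcal E_n=\mathbb E\big[(1-k)\,y_1^++(k-e^{-4})\,y_1^-\big].$$

Since $0\le\theta\Delta\le5<2\pi$, the difference $k-e^{-4}$ lies between two positive constant multiples of $(\Delta-\pi/\theta)^2$. Let $\hat\theta$ be $\pi/\Delta$ clipped to $[4,5]$. Then $k-e^{-4}\ge(\hat\theta-\theta)^2/C$. For each fixed value of $y_1$, $\hat\theta$ is a possibly randomized estimator based on the first $n$ tasks. Corollary 2 gives the lower bound.

For the upper bound, query $G=G_{\lfloor R/N\rfloor}$ at the start of every task and then run the second phase. The regret is as in Theorem 1(b). With a sufficiently small grid exponent, Lemma 4, Theorem 2 and case 4 of Corollary 1 give $J(G)\ge R/(CT^\eta)$ uniformly on $[3.5,5.5]$.

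The first-phase data are independent and identically distributed nonsingular Gaussian vectors. Their law identifies $\theta$, because the grid contains two distinct inputs at distance at most $1/2$. In a smooth identifiable Gaussian family on a compact interval with positive information, the maximum likelihood estimator satisfies $n\mathbb E_\theta(\hat\theta-\theta)^2\to1/J(G)$, uniformly on compact subsets of the interior [14, Ch. III].

Use this estimator in place of $\theta$ in the optimal two-query policy. Then $\mathcal E_n\le C\,\mathbb E(\hat\theta-\theta)^2$, which proves the claim. ∎

## References

[1] Y. Zhang, S. Park, and O. Simeone, "Multi-fidelity Bayesian optimization with across-task transferable max-value entropy search," arXiv:2403.09570, 2024.

[2] D. Simchi-Levi and C. Wang, "Multi-armed bandit experimental design: Online decision-making and adaptive inference," in *Proc. AISTATS*, 2023.

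[3] Z. Xu, K. W. Zhang, and S. A. Murphy, "The fallacy of minimizing cumulative regret in the sequential task setting," arXiv:2403.10946, 2024.

[4] W. Ma, T. T. Cai, and Y. Wei, "Optimal regret–inference tradeoffs in bandits: A geometric characterization," arXiv:2612.06557, 2026.

[5] A. Qaqish, S. Banerjee, and D. Li, "Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel," arXiv:2610.10080, 2026.

[6] H. Wang, "Convergence rates of GP-UCB with estimated covariance parameters," arXiv:2612.01049, 2026.

[7] S. Iwazaki, "Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization," in *Proc. NeurIPS*, 2025.

[8] "Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients," arXiv:2612.11358, 2026.

[9] L. Gass and M. Stecconi, "The number of critical points of a Gaussian field: Finiteness of moments," *Probab. Theory Related Fields*, 2024.

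[10] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[11] T. J. Rivlin, *An Introduction to the Approximation of Functions*. Dover, 1981.

[12] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.

[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[14] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
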